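# A Short Proof of the Convergence of Network Embeddings Learned via Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davison and Austern (2023) showed that when node embeddings are trained on random subsamples of an exchangeable graph, their pairwise inner products approach a kernel determined by the graphon and the sampler. We give a short, self-contained proof for both regular and Krein inner products, with rates at least as good as theirs. The proof expands the empirical risk once, at the limiting kernel. Optimality fixes the sign of the mean of the linear term, and a maximum over sign vectors bounds its fluctuation. No chaining, uniform convergence of risks or weak compactness is needed. We also repair an approximation step in the original argument, and show that a side claim about the existence of the limiting kernel needs an extra hypothesis.

## 1 Introduction

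Methods such as DeepWalk (Perozzi et al., 2014) and node2vec (Grover and Leskovec, 2016) assign a vector to each vertex of a network by taking gradient steps on small random pieces of it. Davison and Austern (2023), cited below as DA, determined what the minimizers of the resulting risk represent when the network comes from a graphon. Their main result is stated as their Theorems 10, 12 and 19, and in general form as Theorem 66 in their Appendix D. This paper makes three contributions.

a) We prove the general form from one convexity inequality and one deterministic approximation result.

b) We obtain a somewhat better rate. The factor $d^{3/2}$ or $d^{5/2}$ in the embedding dimension becomes $d$, and two discretization terms disappear.

c) We approximate the limiting kernel using bounded embedding vectors of a prescribed signature. This replaces an eigenfunction bound in DA that fails for Hölder exponents below $1/2$.

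### 1.1 Motivation

The proof in DA first shows that the minimum of the empirical risk is close to that of a population risk. This uses exchangeable pairs, chaining, block model approximation and multinomial concentration. It then converts embeddings into kernels through order statistics, so that the curvature of the population risk can be applied. The argument occupies their Appendices C, D, G and H.

Most of this can be avoided because the *empirical* risk is already curved. As a function of the matrix of inner products, it is a sum of strictly convex terms whose weights are bounded below, even when the graph is sparse.

### 1.2 Overview of results

We compare the learned matrix of inner products directly with the limiting kernel, evaluated at the latent variables of the vertices. By convexity, the only quantity to be controlled uniformly over embeddings is *linear* in the learned matrix. That matrix is a signed sum of $d$ bounded rank-one matrices, so it suffices to consider $2^n$ sign vectors. This gives Proposition 6, which contains all the statistics. Proposition 7 supplies a feasible embedding to compare against, and the two together give the theorem.

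### 1.3 Related works

The framework and the theorem are due to DA, building on Veitch et al. (2019). We keep several of their ingredients: the multiplicative replacement of sampling probabilities, the quadratic-then-linear curvature bound, first-order optimality, and Jensen's inequality for block models. Each is proved below. Davison (2022) extends their method to penalized risks. Davison et al. (2023) obtain squared-error bounds for node2vec on block models, under an additional constraint on the Euclidean norms of the embeddings. We know of no earlier short proof of the general theorem.

Expanding a convex loss at the target and bounding its gradient in a dual norm is a standard technique (Negahban et al., 2012). For related treatments of logistic matrix models, see Davenport et al. (2014), Cai and Zhou (2013) and Ma and Ma (2017). The closest precedent for our noise bound is Guédon and Vershynin (2016), who combine curvature with a union bound over sign vectors in sparse graphs. Proposition 7(i) is a feature-space version of an argument of Reade (1983). Lemma 8 uses Wedderburn's rank-one reduction (see Chu et al., 1995), with a choice of pivot that we have not seen elsewhere.

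### 1.4 Notation and nomenclature

A *kernel* is a symmetric function on $[0,1]^2$, and $u\otimes v$ is the function $u(l)v(l')$. A kernel $K$ is positive semidefinite (PSD) if every finite matrix $(K(l_i,l_j))$ is. The eigenvalues $\mu_1,\mu_2,\dots$ of its integral operator are listed by decreasing absolute value.

Fix a partition $\mathcal Q$ of $[0,1]$ into $\kappa$ intervals of positive length, and discard their endpoints. A property holds *piecewise* if it holds on each product of two of these intervals. The positive constants $c,C$ may change between lines but never depend on $n$ or $d$.

### 1.5 Outline of paper

Section 2 gives the assumptions, Section 3 the theorem and Section 4 a brief discussion. Appendix A contains the whole proof. Appendix B gives two counterexamples, which the proof does not use.

## 2 Framework of analysis

Given a graph $\mathcal G_n$ with adjacency matrix $(a_{ij})$ and a random subsample $S(\mathcal G_n)$ of its vertex pairs, the embeddings minimize

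$$
\mathcal R_n(\omega_1,\dots,\omega_n)=\sum_{i\ne j}\mathbb P\big((i,j)\in S(\mathcal G_n)\mid\mathcal G_n\big)\,\ell\big(B(\omega_i,\omega_j),a_{ij}\big)
$$

over $\omega_i\in[-A,A]^d$. The radius $A$ is fixed, while $d$ may depend on $n$.

### 2.1 Data generating process of the network

The latent variables $\lambda_i$ are independent and uniform on $[0,1]$. Given them, the $a_{ij}=a_{ji}$ for $i<j$ are independent Bernoulli variables with means $W_n(\lambda_i,\lambda_j)$. We need no conditions on the graphon $W_n$ beyond those in Assumption 3.

### 2.2 Assumptions on the loss function and $B(\omega,\omega')$

**Assumption 1 (Loss).** One of the following holds, where derivatives are taken in $y$.

i) $\ell(y,x)=\log(1+e^y)-xy$ is the cross-entropy loss. We then set $p=1$.

ii) $\ell\ge0$ is twice differentiable, with $\ell''\ge c$ and $|\ell'(y,x)|\le C(1+|y|)$. We then set $p=2$.

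**Assumption 2 (Similarity measure).** In the *regular case*, $B(\omega,\omega')=\langle\omega,\omega'\rangle$ and $(d_1,d_2)=(d,0)$. In the *Krein case*, $B(\omega,\omega')=\langle\omega,\operatorname{diag}(I_{d_1},-I_{d_2})\omega'\rangle$ with $d_1+d_2=d$.

### 2.3 Assumptions on the sampling scheme

**Assumption 3 (Sampling weights).** There are functions $f_n(l,l',x)$, symmetric in $(l,l')$, and numbers $s_n\to0$ such that

$$
\zeta_n:=\max_{i\ne j}\left|\frac{n^2\,\mathbb P((i,j)\in S(\mathcal G_n)\mid\mathcal G_n)}{f_n(\lambda_i,\lambda_j,a_{ij})}-1\right|=O_p(s_n),
\qquad
\tau_n^2:=\frac{\mathbb E[f_n(\lambda_1,\lambda_2,a_{12})^2]}{n}<\infty .
$$

The functions

$$
\tilde f_n(l,l',1)=f_n(l,l',1)W_n(l,l'),\qquad \tilde f_n(l,l',0)=f_n(l,l',0)(1-W_n(l,l'))
$$

are piecewise continuous and take values in $[c,C]$.

These three assumptions follow from the hypotheses of DA's Theorem 66. Note that $f_n\ge\tilde f_n\ge c$, and hence $\tau_n\ge cn^{-1/2}$.

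## 3 Asymptotics of the learned embedding vectors

The population risk is

$$
\mathcal I_n[K]=\int_{[0,1]^2}\sum_{x\in\{0,1\}}\tilde f_n(l,l',x)\,\ell(K(l,l'),x)\,dl\,dl'.
$$

Let $\mathcal Z^{\ge0}$ and $\mathcal Z$ be the closed convex cone and the closed subspace of $L^p([0,1]^2)$ generated by the kernels $u\otimes u$ with $u$ bounded. These are the sets used in DA, since weak and norm closures of convex sets agree.

Let $K_n^*$ denote the minimizer of $\mathcal I_n$ over $\mathcal Z^{\ge0}$ in the regular case, and over $\mathcal Z$ in the Krein case. By strict convexity there is at most one. Following DA, we consider three conditions.

**(A)** The $K_n^*$ exist, and are uniformly bounded and piecewise equicontinuous. In the Krein case, at most $d_1$ of the first $d$ eigenvalues of $K_n^*$ are positive and at most $d_2$ are negative.

**(B)** Condition (A) holds, and the $K_n^*$ are piecewise Hölder, with exponent $\beta$ and constant independent of $n$.

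**(C)** The $\tilde f_n$ are piecewise constant, and $K_n^*$ has at most $d_1$ positive and at most $d_2$ negative eigenvalues.

For piecewise constant weights we will show that $K_n^*$ exists, is piecewise constant and solves a convex program over $\kappa\times\kappa$ matrices. In particular its rank is at most $\kappa$.

**Theorem 1.** *Suppose that Assumptions 1–3 and one of (A), (B), (C) hold. There is a constant $A'$, independent of $n$ and $d$, such that for each $A\ge A'$ and any sequence of minimizers $(\widehat\omega_1,\dots,\widehat\omega_n)$ of $\mathcal R_n$ over $([-A,A]^d)^n$,*

$$
\frac1{n^2}\sum_{i,j=1}^n\big|B(\widehat\omega_i,\widehat\omega_j)-K_n^*(\lambda_i,\lambda_j)\big|=O_p\big(\varepsilon_n^{1/2}+\varepsilon_n\big),
\qquad \varepsilon_n=s_n+d\tau_n+b_n. \tag{1}
$$

*The approximation error $b_n$ is as follows.*

- *Under (A), $b_n\to0$ whenever $d\to\infty$.*
- *Under (B), $b_n=d^{-1/2-\beta}$ in the regular case and $b_n=d^{-\beta}$ in the Krein case.*
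- *Under (C), $b_n=0$.*

**Remark 2.** Under (B) and (C), DA obtain $O_p(\tilde r_n^{1/2})$, working in the regime $\tilde r_n\to0$. Their $\tilde r_n$ equals $s_n+d^{p+1/2}\tau_n+b_n$ plus nonnegative discretization terms. Thus $\varepsilon_n\le\tilde r_n$, and (1) implies their bound. Under (A), it gives their $o_p(1)$ conclusion whenever $d\to\infty$ and $d\tau_n\to0$.

The regular case under (A) and (C) gives the convergence and block model assertions of DA's Theorem 19. Their Theorems 10 and 12 are contained in the following corollary.

**Corollary 3.** *Suppose that Assumptions 2 and 3 hold, that $\ell$ is the cross-entropy loss, and that the $\tilde f_n$ are piecewise $\beta$-Hölder uniformly in $n$. Put $K_{n,\mathrm{uc}}=\log\big(\tilde f_n(\cdot,\cdot,1)/\tilde f_n(\cdot,\cdot,0)\big)$. In the regular case, assume this kernel has no negative eigenvalue. In the Krein case, let $d_1$ count the nonnegative values among its first $d$ eigenvalues.*

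*Then $K_n^*=K_{n,\mathrm{uc}}$, and Theorem 1 holds with the rates of (B). If the weights are piecewise constant and $d\ge\operatorname{rank}K_{n,\mathrm{uc}}$, it holds with $b_n=0$.*

**Remark 4.** DA's Theorem 19 also asserts that a minimizer over $\mathcal Z^{\ge0}$ always exists. Proposition 10 shows that this is false. Their convergence statement is unaffected, because it imposes regularity conditions on that minimizer and so presupposes it, as (A) does.

## 4 Discussion

In this proof, Hölder smoothness matters only for the approximation error, and sparsity enters only through $s_n$ and $\tau_n$. For the edge and random walk samplers, DA compute $s_n=(\log n/(n\rho_n))^{1/2}$ and $\tau_n=O((n\rho_n)^{-1/2})$ when $W_n=\rho_nW$, and these values can be substituted into (1). We neither use nor reprove their intermediate result on the minimum value of the risk (their Theorem 7). We do not claim that the rates in (1) are optimal.

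## Appendix A. Proof of Theorem 1

Write $Z_d(A)$ for the set of kernels $B(\eta(l),\eta(l'))$ with $\eta:[0,1]\to[-A,A]^d$ measurable.

### A.1 Properties of the minimizing kernel

**Lemma 5.** *Suppose that $K=K_n^*$ is bounded and piecewise continuous, and put*

$$
h(l,l')=\sum_{x\in\{0,1\}}\tilde f_n(l,l',x)\,\ell'(K(l,l'),x).
$$

*Then $\int hK=0$. In the regular case $K$ and $h$ are PSD. In the Krein case $h=0$.*

*Proof.* For bounded $u$, the kernels $(1+s)K$ with $|s|<1$ and $K+s\,u\otimes u$ with $s\ge0$ are feasible. Differentiating $\mathcal I_n$ at $s=0$ gives $\int hK=0$ and $\int h\,(u\otimes u)\ge0$.

Take $u=\sum_i\alpha_i\epsilon^{-1}\mathbf 1_{[l_i,l_i+\epsilon]}$ and let $\epsilon\to0$. Piecewise continuity gives $\sum_{i,j}\alpha_i\alpha_jh(l_i,l_j)\ge0$, so $h$ is PSD. In the regular case the same argument applies to $K$, because every member of $\mathcal Z^{\ge0}$ has a nonnegative integral against $u\otimes u$. In the Krein case $s$ may also be negative, so $-h$ is PSD too and $h=0$. ∎

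### A.2 Bounding the error of the learned embeddings

**Proposition 6.** *Suppose that Assumptions 1–3 hold, and that the $K_n^*$ are piecewise continuous with $|K_n^*|\le M$. If there are kernels $K_n^\circ\in Z_d(A)$ with $\|K_n^\circ-K_n^*\|_2\le Cb_n$ and $b_n=O(1)$, then (1) holds.*

*Proof.* Write $\operatorname{Av}$ for the average over pairs $i\ne j$. Set

$$
f_{ij}=f_n(\lambda_i,\lambda_j,a_{ij}),\quad
\Omega_{ij}=B(\widehat\omega_i,\widehat\omega_j),\quad
\Theta_{ij}=K_n^*(\lambda_i,\lambda_j),\quad
\Theta^\circ_{ij}=K_n^\circ(\lambda_i,\lambda_j),
$$

and let $R(X)=\operatorname{Av}\big[f_{ij}\,\ell(X_{ij},a_{ij})\big]$. Put $G_{ij}=f_{ij}\ell'(\Theta_{ij},a_{ij})$, so that $|G_{ij}|\le Cf_{ij}$. Given the latent variables, the $G_{ij}$ for $i<j$ are independent with means $h_{ij}:=h(\lambda_i,\lambda_j)$.

Let $\psi(v)=\min\{v^2,|v|\}$. For $|y|\le M$ and every real $v$,

$$
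\ell(y+v,x)-\ell(y,x)-v\,\ell'(y,x)\ge c\,\psi(v).
$$

For $|v|\le1$ this is Taylor's theorem, since $\ell''$ is bounded away from zero on $[-M-1,M+1]$. It extends to $|v|>1$ because the left side is convex in $v$ and vanishes at $0$. Since $f_{ij}\ge c$, we obtain

$$
\begin{aligned}
c\operatorname{Av}\psi(\Omega_{ij}-\Theta_{ij})\le{}&
\big[R(\Omega)-R(\Theta)\big]+\operatorname{Av}[G_{ij}\Theta_{ij}]\\
&-\operatorname{Av}[h_{ij}\Omega_{ij}]-\operatorname{Av}[(G_{ij}-h_{ij})\Omega_{ij}].
\end{aligned} \tag{2}
$$

We bound the four terms in order.

*Step 1: The excess risk.* Since $\ell\ge0$, the risk $\frac n{n-1}\mathcal R_n$ lies between $(1-\zeta_n)R$ and $(1+\zeta_n)R$. The matrix $\Theta^\circ$ comes from feasible embeddings, so $R(\Omega)\le(1+4\zeta_n)R(\Theta^\circ)$ whenever $\zeta_n\le1/2$. Also $\mathbb E R(\Theta)=\mathcal I_n[K_n^*]\le C$, and the growth bound on $\ell'$ gives

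$$
\mathbb E\,|R(\Theta^\circ)-R(\Theta)|\le C\int\big(|K_n^\circ-K_n^*|+|K_n^\circ-K_n^*|^2\big)\le Cb_n .
$$

By Markov's inequality, the first term is at most $O_p(s_n+b_n)$.

*Step 2: The gradient against the target.* The variables $G_{ij}\Theta_{ij}$ have mean $\int hK_n^*=0$ and second moment at most $Cn\tau_n^2$. Two of them are independent unless their pairs share a vertex, which happens for a fraction $O(1/n)$ of choices. Their average therefore has variance $O(\tau_n^2)$, and the second term is $O_p(\tau_n)$.

*Step 3: The mean gradient.* By Lemma 5, either $h=0$ or both of the $n\times n$ matrices $(h_{ij})$ and $\Omega$ are PSD. In either case $\sum_{i,j}h_{ij}\Omega_{ij}\ge0$. The diagonal contributes at most $Cnd$ to this sum, so the third term is at most $Cd/n$.

*Step 4: The noise.* The matrix $\Omega$ is a sum of $d$ matrices $\pm A^2uu^{\mathsf T}$ with $u\in[-1,1]^n$. A function that is affine in each $u_i$ has its extremes at vertices of the cube. Hence the fourth term is at most $CdN/n^2$, where

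$$
N=\max_{u\in\{\pm1\}^n}\Big|\sum_{i<j}(G_{ij}-h_{ij})u_iu_j\Big|.
$$

We use two standard facts (see Boucheron et al., 2013), in which the $\xi_k$ are independent uniform signs. For independent integrable vectors $X_k$ and any norm, $\mathbb E\|\sum_k(X_k-\mathbb EX_k)\|\le2\,\mathbb E\|\sum_k\xi_kX_k\|$. For a finite set $T$ of vectors, $\mathbb E\max_{t\in T}|\sum_k\xi_kt_k|\le\sqrt{2\log(2|T|)}\max_{t\in T}\|t\|_2$. Applying the first given the latent variables, and the second given $G$, yields

$$
\mathbb EN\le2\,\mathbb E\max_{u\in\{\pm1\}^n}\Big|\sum_{i<j}\xi_{ij}G_{ij}u_iu_j\Big|
\le C\sqrt n\;\mathbb E\Big(\sum_{i<j}G_{ij}^2\Big)^{1/2}\le Cn^2\tau_n .
$$

So the fourth term is $O_p(d\tau_n)$.

As $d/n\le Cd\tau_n$, inequality (2) now gives $\operatorname{Av}\psi(\Omega_{ij}-\Theta_{ij})=O_p(\varepsilon_n)$. The bound $|v|\le\psi(v)^{1/2}+\psi(v)$ and Jensen's inequality handle the off-diagonal part of (1). The diagonal part is at most $(A^2d+M)/n$. ∎

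### A.3 Approximation by bounded embeddings

Let $d\ge2\kappa$, and split each interval of $\mathcal Q$ into $\lfloor d/(2\kappa)\rfloor$ equal parts. This gives cells $J_1,\dots,J_m$ with $d/4\le m\le d/2$ and $c/m\le|J_a|\le C/m$.

**Proposition 7.** *Let $K$ be a piecewise continuous kernel with $|K|\le M$, whose oscillation on each $J_a\times J_b$ is at most $\delta\le 2M$. There is a constant $A'$, depending only on $M$ and $\mathcal Q$, with the following properties.*

*i) In the regular case, if $K$ is PSD, then some $K^\circ\in Z_d(A')$ has $\|K-K^\circ\|_2\le2\delta/\sqrt m$.*

*ii) In the Krein case, if at most $d_1$ of the first $d$ eigenvalues of $K$ are positive and at most $d_2$ are negative, then some $K^\circ\in Z_d(A')$ has $\|K-K^\circ\|_2\le2\delta$.*

*Proof of i).* Since $K$ is PSD, we can write $K(l,l')=\langle z(l),z(l')\rangle$ for a piecewise continuous map $z$ into a Hilbert space. We have $\|z(l)\|^2\le M$, and $\|z(l)-z(l')\|^2\le2\delta$ when $l$ and $l'$ share a cell.

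Let $F$ be spanned by one vector $z(l)$ from each cell, and let $y(l)$ be the component of $z(l)$ orthogonal to $F$. Then $\|y(l)\|^2\le2\delta$. Hence the positive operator $\int\langle\cdot,y(l)\rangle\,y(l)\,dl$ has eigenvalues $\nu_1\ge\nu_2\ge\cdots$ summing to at most $2\delta$. Enlarge $F$ by the eigenvectors belonging to the nonzero values among $\nu_1,\dots,\nu_m$. Its dimension is now at most $2m\le d$.

Let $\eta(l)$ list the coordinates of the projection of $z(l)$ in an orthonormal basis of $F$, padded with zeros. They are bounded by $\sqrt M$. For $K^\circ(l,l')=\langle\eta(l),\eta(l')\rangle$, the difference $K-K^\circ$ is the inner product kernel of the residuals, so

$$
\|K-K^\circ\|_2^2=\sum_{j>m}\nu_j^2\le2\delta\,\nu_{m+1}\le(2\delta)^2/m .
$$

*Proof of ii).* By symmetry under $K\mapsto-K$, we may assume $d_1\ge d/2$. We identify $m\times m$ matrices with step kernels on the cells. Let $\bar K$ be the matrix of cell averages of $K$, and set

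$$
t=|\mu_{d+1}|,\qquad H=\bar K+t\operatorname{diag}\big(|J_1|^{-1},\dots,|J_m|^{-1}\big).
$$

We show that $K^\circ=H$ works.

*Step 1: The error.* No kernel of rank at most $m$ is closer to $K$ in $L^2$ than its spectral truncation (the Schmidt–Eckart–Young theorem). Since $2m\le d$,

$$
mt^2\le\sum_{j>m}\mu_j^2\le\|K-\bar K\|_2^2\le\delta^2 .
$$

The added diagonal has $L^2$ norm $t\sqrt m\le\delta$, so $\|K-H\|_2\le2\delta$.

Its entries are at most $Ctm\le C\sqrt m$, so every row of $H$ has Euclidean norm at most $C\sqrt d$. Write $H=H_+-H_-$ for the spectral splitting of the matrix into PSD parts, and $\mathbf e_a$ for the standard basis vectors. Then $(H_\pm)_{aa}\le\|H\mathbf e_a\|_2\le C\sqrt d$.

*Step 2: The signature.* For $\alpha\in\mathbb R^m$ and $u=\sum_a\alpha_a|J_a|^{-1}\mathbf 1_{J_a}$,

$$
\alpha^{\mathsf T}H\alpha=\int K\,(u\otimes u)+t\|u\|_2^2 .
$$

At most $d_2$ eigenvalues of $K$ lie below $-t$. So this form cannot be negative definite on a subspace of dimension greater than $d_2$, and $H$ has at most $d_2$ negative eigenvalues.

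*Step 3: The factors.* We first find an $m\times d_2$ matrix $V$ with entries bounded by $C$, such that $P=H+VV^{\mathsf T}$ is PSD with diagonal entries at most $Cd^{2/3}$.

- If $d_2\le d^{2/3}$, apply Lemma 8 below and pad $V$ with zero columns. The lemma applies because $\alpha^{\mathsf T}H\alpha\ge\alpha^{\mathsf T}\bar K\alpha\ge-M\|\alpha\|_1^2$. It gives $P_{aa}\le C\sqrt d+Md_2$.
- If $d_2>d^{2/3}$, apply Lemma 9 below to $H_-$ with $r=d_2$. The squared entries of $V$ are at most $Cd^{-1/6}\log(4d^2)\le C$, and $P=H_+$.

Now apply Lemma 9 to $P$ with $r=d_1\ge d/2\ge m$. This gives $P=UU^{\mathsf T}$, where the squared entries of $U$ are at most $Cd^{-1/3}\log(4d^2)\le C$. Thus $H=UU^{\mathsf T}-VV^{\mathsf T}$, and we take $\eta$ on $J_a$ to be row $a$ of $[U\ V]$. ∎

### A.4 Convergence of the learned embeddings

*Proof of Theorem 1.* By Proposition 6, it suffices to find $K_n^\circ$.

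Under (A) or (B), apply Proposition 7 to $K_n^*$, which is PSD in the regular case by Lemma 5. Equicontinuity gives $\delta\to0$ as $d\to\infty$, uniformly in $n$. Hölder continuity gives $\delta\le Cd^{-\beta}$. These yield the stated values of $b_n$. If $d<2\kappa$, take $K_n^\circ=0$.

Now let the weights be piecewise constant. By Jensen's inequality, averaging a kernel over products of intervals of $\mathcal Q$ does not increase $\mathcal I_n$. The averages of members of $\mathcal Z^{\ge0}$ are PSD $\kappa\times\kappa$ matrices, as is seen by testing against step functions, and every such matrix defines a member of $\mathcal Z^{\ge0}$. The same holds for $\mathcal Z$ and symmetric matrices. The population problem is therefore a finite-dimensional convex program.

Since $\ell(y,0)+\ell(y,1)\to\infty$ as $|y|\to\infty$, this program has a solution. The bounds $\mathcal I_n[K_n^*]\le\mathcal I_n[0]\le C$ and $\tilde f_n\ge c$ give $|K_n^*|\le M$ uniformly in $n$. The matrix and its step kernel have the same numbers of positive and of negative eigenvalues. So under (C), the spectral decomposition of the matrix shows that $K_n^*\in Z_d(\sqrt{\kappa M})$, and we take $K_n^\circ=K_n^*$. ∎

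*Proof of Corollary 3.* The kernel $K_{n,\mathrm{uc}}$ minimizes the integrand of $\mathcal I_n$ pointwise. It is bounded and piecewise $\beta$-Hölder uniformly in $n$, because the logarithm is Lipschitz on $[c,C]$.

Each of its eigenfunctions with a nonzero eigenvalue is bounded, and its spectral expansion converges in $L^2$. It therefore lies in $\mathcal Z$, and in $\mathcal Z^{\ge0}$ if no eigenvalue is negative. Hence it equals $K_n^*$, and (B) holds. For piecewise constant weights and $d\ge\operatorname{rank}K_{n,\mathrm{uc}}$, condition (C) holds. ∎

### A.5 Additional lemmata

**Lemma 8.** *Let $H$ be a symmetric $m\times m$ matrix with $r$ negative eigenvalues, such that $\alpha^{\mathsf T}H\alpha\ge-M\|\alpha\|_1^2$ for all $\alpha$. Then $H+VV^{\mathsf T}$ is PSD for some $m\times r$ matrix $V$ with entries in $[-\sqrt M,\sqrt M]$.*

*Proof.* We use induction on $r$, the case $r=0$ being trivial. Let $\alpha$ minimize $\alpha^{\mathsf T}H\alpha$ over $\|\alpha\|_1\le1$, and call the minimum $-\theta$, so that $0<\theta\le M$. Moving from $\alpha$ towards $\pm\mathbf e_a$ cannot decrease the form. Hence $(H\alpha)^{\mathsf T}(\pm\mathbf e_a-\alpha)\ge0$, which says that $|(H\alpha)_a|\le\theta$. The vector $v=H\alpha/\sqrt\theta$ thus has entries bounded by $\sqrt M$.

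Put $H'=H+vv^{\mathsf T}$. Since $v^{\mathsf T}\alpha=-\sqrt\theta$, we have $H'\alpha=0$ and $\mathbb R^m=\mathbb R\alpha\oplus v^\perp$. This splitting is orthogonal for both forms, and the forms agree on $v^\perp$. By Sylvester's law of inertia, $H'$ has $r-1$ negative eigenvalues. It satisfies the hypothesis with the same $M$, because $H'-H$ is PSD. Apply the induction hypothesis to $H'$ and append the column $v$. ∎

**Lemma 9.** *Let $P$ be a PSD $m\times m$ matrix of rank at most $r$, where $r\ge1$. Then $P=UU^{\mathsf T}$ for some $m\times r$ matrix $U$ with $U_{ab}^2\le2r^{-1}\log(4mr)\,P_{aa}$ for all $a,b$.*

*Proof.* Take any $m\times r$ factor of $P$ and multiply it on the right by a uniformly random orthogonal matrix. Entry $(a,b)$ is then $\sqrt{P_{aa}}$ times a coordinate of a uniform unit vector in $\mathbb R^r$. Such a coordinate exceeds $s$ in absolute value with probability at most $2e^{-rs^2/2}$ (Ball, 1997, Lemma 2.2). For $s^2=2r^{-1}\log(4mr)$, a union bound shows that all $mr$ inequalities hold with probability at least $1/2$. ∎

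## Appendix B. Additional results from Section 3

**Proposition 10.** *Take the cross-entropy loss, a constant $f_n$ (as in uniform vertex sampling), and the Lipschitz graphon*

$$
W_n(l,l')=\frac1{1+4|\sin\pi(l-l')|}-\frac1{10}\in\Big[\frac1{10},\frac9{10}\Big].
$$

*Then $\mathcal I_n$ has no minimizer over $\mathcal Z^{\ge0}$.*

*Proof.* Let $\sigma(y)=(1+e^{-y})^{-1}$, and let

$$
L(l,l')=-\log\big(4|\sin\pi(l-l')|\big)=-\log2+\sum_{k\ge1}k^{-1}\cos2\pi k(l-l'),
$$

where the series converges in $L^2$. Then $W_n=\sigma(L)-1/10$. Up to a positive factor,

$$
\mathcal I_n[K]=\mathcal J[K]+\frac1{10}\int K,\qquad \mathcal J[K]=\int\big\{\log(1+e^K)-\sigma(L)K\big\}.
$$

The unique minimizer of $\mathcal J$ is $L$. Every $K\in\mathcal Z^{\ge0}$ has $\int K\ge0>\int L$, and so $\mathcal I_n[K]>\mathcal J[L]$.

Let $F_N\ge0$ be the Fejér kernel of period one and integral one, and put $K_N=L+(\log2)F_N(l-l')$. Its cosine series has nonnegative coefficients and no constant term, so $K_N\in\mathcal Z^{\ge0}$ and $\int K_N=0$. The integrand of $\mathcal J$ has derivative at most $1-\sigma(L)$ in $K$, which gives

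$$
\mathcal I_n[K_N]-\mathcal J[L]\le\log2\int_0^14|\sin\pi x|\,F_N(x)\,dx\longrightarrow0 .
$$

The infimum is therefore $\mathcal J[L]$, and it is not attained. ∎

**Remark 11.** DA obtain their approximating kernel by spectral truncation. This requires a uniform bound on $|\mu_j|^{1/2}\|\phi_j\|_\infty$ for the normalized eigenfunctions $\phi_j$, which their Appendix H asserts over Hölder classes. No such bound holds when $\beta<1/2$.

To see this, let $u$ be a tent function of width $\epsilon$ and height $\epsilon^\beta$, and let $v$ be a fixed tent function with disjoint support. The kernels $u\otimes v+v\otimes u$ are uniformly bounded and uniformly $\beta$-Hölder. Their positive eigenvalue is $\mu=\|u\|_2\|v\|_2\asymp\epsilon^{\beta+1/2}$, with eigenfunction $\phi=(u/\|u\|_2+v/\|v\|_2)/\sqrt2$. Hence $\mu\|\phi\|_\infty^2\asymp\epsilon^{\beta-1/2}\to\infty$ as $\epsilon\to0$. Proposition 7(ii) attains the rate they claim without this bound.
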